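# Which Mann matrices give strong convergence for firmly nonexpansive mappings? A classification, with applications to bilevel split problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Mann's mean value iteration with an arbitrary prescribed triangular matrix of nonnegative weights. Implicit steps and unbounded memory are allowed. For matrices in which no step repeats an earlier one, we give a necessary and sufficient condition for strong convergence for all firmly nonexpansive mappings with fixed points in Hilbert space. The columns must tend to zero, and a vector ν computed from the entries must have total mass one. The limit is then the fixed point nearest to the ν-average of the starting point and the computed values of the mapping. Sufficiency extends to demiclosed demimetric mappings with negative constant. If the condition fails, strong convergence fails already in smooth convex minimization. For nonexpansive mappings, the criterion is the same condition together with asymptotic regularity. We also characterize the matrices without repeated steps whose viscosity version solves every strongly monotone Lipschitz variational inequality over the fixed points of such a demimetric mapping.

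**KEYWORDS** Mann iteration; Halpern iteration; strong convergence; demimetric mapping; bilevel split problem

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47J26; 47H09; 65K15

## 1. Introduction

Variational inequalities, equilibrium problems and split feasibility problems in a real Hilbert space $\mathcal H$ are commonly solved by rewriting them as $Tx=x$ and averaging values of $T$. The general form of this procedure is due to Mann [2]. With implicit steps allowed, it reads

$$y_0=u,\qquad x_n=\sum_{k=0}^{n}a_{nk}y_k,\qquad y_n=Tx_n,\qquad n\ge1, \tag{1}$$

where each row of $A=(a_{nk})$ is a probability vector. The Picard, Krasnosel'skiĭ–Mann and implicit Mann iterations have this form. So do Ishikawa-type schemes and schemes with powers $T^n$, once their intermediate points are listed among the $x_n$.

Weak convergence of (1) is known for large classes of matrices [3–5]. Strong convergence is more delicate. Genel and Lindenstrauss [6] showed that it fails for the Krasnosel'skiĭ iteration. Güler [7] and Hundal [8] did the same for the proximal point method and for alternating projections; see also [9]. Recently, Bauschke and Tung [10] showed that Cesàro means of firmly nonexpansive iterates need not converge strongly.

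The usual remedy goes back to Browder [11] and Halpern [12]. Halpern's scheme is

$$x_{n+1}=\sigma_nu+(1-\sigma_n)Tx_n. \tag{2}$$

If $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$, it converges strongly to the fixed point nearest to $u$ whenever $T$ is averaged [13,14], or is a relaxation of a demiclosed quasi-nonexpansive mapping [15]. Replacing $u$ by a contraction gives the viscosity method [16], whose limit solves an upper-level variational inequality.

Many elaborate algorithms rest on this device. Our starting point is the work of Ceng, Ghosh, Rehman and Tan [1] on bilevel split equilibrium problems. They combine implicit Mann steps, extragradient steps and a demimetric split step with an upper-level step of size $\sigma_n$. They prove strong convergence under five groups of sufficient conditions on the parameters. This raises two questions. Which weights give strong convergence? Is an upper level necessary for it, or could some other use of past iterates do as well?

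We answer both questions for the class (1). For $0\le k\le m<n$, define $h^m_{nk}$ recursively, and then $\nu_k$, by

$$h^m_{nk}=a_{nk}+\sum_{j=m+1}^{n}a_{nj}h^m_{jk},\qquad \nu_k=\lim_{m\to\infty}\liminf_{n\to\infty}h^m_{nk}. \tag{3}$$

Thus $h^m_{nk}$ is the weight that $y_k$ would have in $x_n$ if $T$ were replaced by the identity after step $m$. Suppose that no step of $A$ repeats an earlier one. Our main result, Theorem 3.4, says that (1) converges strongly to a fixed point, for every firmly nonexpansive mapping that has one, if and only if

$$\lim_{n\to\infty}a_{nk}=0\ \text{ for every }k\qquad\text{and}\qquad\sum_{k\ge0}\nu_k=1 .$$

The limit then minimizes $\|x-\sum_k\nu_ky_k\|$ over the fixed point set. Hence every such scheme solves a bilevel problem, whether or not one was built into it.

The classification concerns nonnegative weights that are fixed in advance. For merely nonexpansive mappings our criterion also contains asymptotic regularity, which we do not reduce to a condition on the entries. For inertial methods we prove only a negative result.

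Section 2 collects the tools. Section 3 contains the classification. Section 4 treats bilevel split problems, Section 5 evaluates the criterion for several families of matrices, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C\subset\mathcal H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\rightharpoonup$ for weak convergence and $t^\pm=\max\{\pm t,0\}$.

**Definition 2.1.** Let $\delta<1$. A mapping $T:C\to C$ with $\mathrm{Fix}(T)\ne\emptyset$ is *$\delta$-demimetric* if $\langle x-Tx,x-q\rangle\ge\frac{1-\delta}{2}\|x-Tx\|^2$ for all $x\in C$ and $q\in\mathrm{Fix}(T)$. Equivalently,

$$\|Tx-q\|^2\le\|x-q\|^2+\delta\|x-Tx\|^2 .$$

We call $T$ *demiclosed* if $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$ imply $Tz=z$. The class of demiclosed mappings that are $\delta$-demimetric for some $\delta<0$ is denoted by $\mathcal D$.

For $\delta\le0$, the set $\mathrm{Fix}(T)$ is the intersection of $C$ with the sets $\{q:\|Tx-q\|\le\|x-q\|\}$, $x\in C$. It is therefore closed and convex. A nonexpansive mapping with a fixed point is $0$-demimetric and demiclosed. If it is averaged, in particular if it is firmly nonexpansive, it belongs to $\mathcal D$; see [17, Chapter 4].

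**Definition 2.2.** Let $\mathcal F(\mathcal H)$ be the set of convex functions $f:\mathcal H\to\mathbb R$ that have a $1$-Lipschitz gradient and attain their minimum. A vector $e$ is a *recession direction* of $f$ if $\langle\nabla f(x),e\rangle\le0$ for all $x$.

For $f\in\mathcal F(\mathcal H)$, the mapping $T_f=I-\nabla f$ is firmly nonexpansive by the Baillon–Haddad theorem [17]. Its fixed points are the minimizers of $f$.

**Lemma 2.3 ([18]; see [19] for finite families).** *Let $(x_i,g_i,f_i)$ be any family in $\mathcal H\times\mathcal H\times\mathbb R$ such that*

$$f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0\quad\text{for all }i,j. \tag{4}$$

*Then some convex function $f$ with $1$-Lipschitz gradient satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

**Definition 2.4.** A *Mann matrix* is an array $A=(a_{nk})_{n\ge1,\,0\le k\le n}$ with $a_{nk}\ge0$, $\sum_ka_{nk}=1$ and $a_{nn}<1$. It is *explicit* if $a_{nn}=0$ for all $n$. For $1\le j<n$, step $n$ *repeats* step $j$ if transferring the weight $a_{nn}$ to column $j$ turns row $n$ into row $j$, padded with zeros.

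If $A$ is explicit or $T$ is nonexpansive, (1) determines a unique sequence. Otherwise our statements apply to every sequence that satisfies (1).

We associate with $A$ a Markov chain $(X_t)$ on $\{0,1,2,\dots\}$. It moves from $j\ge1$ to $k$ with probability $a_{jk}$, and $0$ is absorbing. We write $\mathbb P_n$ and $\mathbb E_n$ when $X_0=n$. The chain is nonincreasing, and the time

$$\tau_m=\min\{t:X_t\le m\}$$

has finite mean because $a_{jj}<1$. For $n>m$, let

$$L=X_{\tau_m-1},\qquad K=X_{\tau_m}$$

be the last state above $m$ and the landing state. Conditioning on the first step shows that $h^m_{nk}=\mathbb P_n(X_{\tau_m}=k)$. We use this formula for $n\le m$ as well, where it gives the Kronecker symbol. The Markov property yields

$$h^m_{nk}=\sum_{j\le M}h^M_{nj}h^m_{jk}\ \ge\ h^M_{nk},\qquad k\le m\le M. \tag{5}$$

So the limit over $m$ in (3) is a nonincreasing limit, and $\sum_k\nu_k\le1$.

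**Lemma 2.5.** *Let $n>m$.*

(i) *If $\phi_j\le\sum_{l=m+1}^{j}a_{jl}\phi_l+b_j$ for all $j>m$, then $\phi_n\le\mathbb E_n\sum_{t<\tau_m}b_{X_t}$.*

(ii) *For every real function $\psi$, $\ \mathbb E_n\sum_{t<\tau_m}\sum_{k\le m}a_{X_tk}\,\psi(X_t,k)=\mathbb E_n\psi(L,K)$.*

**Proof.** Applying the inequality in (i) $r$ times gives

$$\phi_n\le\mathbb E_n[\phi_{X_r};\,r<\tau_m]+\mathbb E_n\sum_{t<r\wedge\tau_m}b_{X_t}.$$

Only finitely many states occur, so we may let $r\to\infty$. In (ii), the $t$-th term has expectation $\mathbb E_n[\psi(X_t,X_{t+1});\,\tau_m=t+1]$. ∎

**Lemma 2.6 (renewal theorem [20, Chapter XI]).** *Consider the partial sums of independent, identically distributed, nonnegative random variables with infinite mean, and fix $\ell>0$. The expected number of partial sums in $[x,x+\ell]$ is bounded in $x$ and tends to $0$ as $x\to\infty$.*

## 3. Main results

We consider the following conditions on a Mann matrix.

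(M1) $\lim_{n\to\infty}a_{nk}=0$ for every $k\ge0$.

(M2) $\sum_{k\ge0}\nu_k=1$, where $\nu_k$ is given by (3).

**Algorithm 1**

**Initialization:** Choose a Mann matrix $A$ and $y_0=u\in C$.

**Iterative step:** For $n=1,2,\dots$, find $x_n\in C$ with $x_n=\sum_{k<n}a_{nk}y_k+a_{nn}Tx_n$, and put $y_n=Tx_n$.

We begin with sufficiency.

**Theorem 3.1.** *Let (M1) and (M2) hold, and let $\{x_n\}$ be generated by Algorithm 1. Assume that $T\in\mathcal D$, or that $T$ is $0$-demimetric and demiclosed and $x_n-Tx_n\to0$. Then $\{x_n\}$ converges strongly to*

$$p=P_{\mathrm{Fix}(T)}\bar u,\qquad\text{where }\ \bar u=\sum_{k\ge0}\nu_ky_k .$$

**Proof.** Put $x_0=u$ and $\rho_n=\|x_n-y_n\|^2$. For $q\in\mathrm{Fix}(T)$, put $\phi_q(n)=\|x_n-q\|^2$.

**Claim 1.** *We have $\|y_n-q\|\le\|x_n-q\|\le\|u-q\|$, and $\phi_q(X_t)$ is a submartingale. If $\delta<0$, then*

$$\mathbb E_n\sum_{t<\tau_0}\rho_{X_t}\le\|u-q\|^2/|\delta|. \tag{6}$$

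The bound follows by induction from $(1-a_{nn})\|x_n-q\|\le\sum_{k<n}a_{nk}\|y_k-q\|$. By convexity,

$$\|y_n-q\|^2+|\delta|\rho_n\le\phi_q(n)\le\sum_ka_{nk}\|y_k-q\|^2\le\sum_ka_{nk}\phi_q(k).$$

This gives the submartingale property. Lemma 2.5, applied to $\|y_n-q\|^2$ with $m=0$, gives (6). In particular, $\bar u$ and $p$ are well defined. Put $R=\|u-p\|$.

**Claim 2.** *For $n>m$,*

$$\|x_n-p\|^2\le2\,\mathbb E_n\langle y_K-p,\,x_L-p\rangle. \tag{7}$$

Indeed,

$$\|x_n-p\|^2=\sum_ka_{nk}\big(2\langle y_k-p,x_n-p\rangle-\|x_n-p\|^2\big). \tag{8}$$

For $k>m$ we bound the bracket by $\|y_k-p\|^2\le\|x_k-p\|^2$. For $k\le m$ we bound it by its first term. Lemma 2.5 now gives (7).

Suppose, for a contradiction, that $\|x_n-p\|\ge c>0$ for all $n$ in an infinite set $\mathcal N$. Put $\epsilon_m=1/m+\sum_{k>m}\nu_k$, so that $\epsilon_m\to0$. We know that $\liminf_jh^m_{jk}\ge\nu_k$ for each $k\le m$ and that $\sum_{k\le m}h^m_{jk}=1$. Hence (M1) and (M2) provide $N_m>m$ such that

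$$\max_{k\le m}|h^m_{jk}-\nu_k|\le\epsilon_m,\qquad\sum_{k\le m}a_{jk}\le\epsilon_m\qquad(j>N_m). \tag{9}$$

For $n>N_m$ we have $\mathbb P_n(L>N_m)=\sum_{k\le m}h^{N_m}_{nk}$, whose lower limit in $n$ exceeds $1-\epsilon_m$. So we can choose $n_m\in\mathcal N$ with $n_m>N_m$ and

$$\mathbb P_{n_m}(L\le N_m)\le\epsilon_m. \tag{10}$$

From now on, $\mathbb P=\mathbb P_{n_m}$ and $\tau=\tau_m$, and limits are taken as $m\to\infty$.

**Claim 3.** *If $\langle v,q-p\rangle\le0$ for all $q\in\mathrm{Fix}(T)$, then $\mathbb E\langle v,x_L-p\rangle^+\to0$.*

We first show that $\rho_L\to0$ in probability. If $\rho_n\to0$, this follows from (10). If $\delta<0$, it follows from (10) and the estimate

$$\mathbb E[\rho_L;\,L>N_m]\le\epsilon_m\,\mathbb E\sum_{t<\tau}\rho_{X_t}\le\epsilon_mR^2/|\delta|,$$

which uses Lemma 2.5(ii), (9) and (6).

Next, for each $\eta>0$ there is $\gamma>0$ such that $\rho_j\le\gamma$ implies $\langle v,x_j-p\rangle\le\eta$. Otherwise weak compactness and demiclosedness would give $q\in\mathrm{Fix}(T)$ with $\langle v,q-p\rangle\ge\eta$. Since $\{x_j\}$ is bounded, the claim follows.

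The main step is to show that the landing state is asymptotically independent of $x_L$ in the weak sense. Put $\xi_k=\mathbf 1_{\{K=k\}}-\nu_k$.

**Claim 4.** *For every $k$ and every $q\in\mathrm{Fix}(T)$, we have $\mathbb E[\phi_q(L)\xi_k]\to0$.*

Let $m\ge k$, $B=\|u-q\|^2$ and $Z_t=\phi_q(X_t)\in[0,B]$. Let $S$ be a stopping time, and let $Y$ be determined by the chain up to time $S$, with $|Y|\le B$. The strong Markov property gives

$$\big|\mathbb E[Y\xi_k;\,S<\tau]\big|=\big|\mathbb E[Y(h^m_{X_Sk}-\nu_k);\,S<\tau]\big|\le2B\epsilon_m. \tag{11}$$

Here we used (9) on the event $\{X_S>N_m\}$. On the remaining event we have $L\le N_m$, and (10) applies.

Fix $\eta>0$. Define $S_0=0$ and

$$S_{i+1}=\tau\wedge\inf\{t>S_i:|Z_t-Z_{S_i}|>\eta\}.$$

Since $Z$ is a bounded nonnegative submartingale, optional sampling gives

$$\mathbb E(Z_{S_{i+1}}-Z_{S_i})^2\le\mathbb EZ_{S_{i+1}}^2-\mathbb EZ_{S_i}^2 .$$

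Summing over $i$, we obtain $\mathbb P(S_r<\tau)\le B^2/(r\eta^2)$ for every $r\ge1$. The variable

$$\widetilde Z=Z_0+\sum_{i=1}^{r-1}(Z_{S_i}-Z_{S_{i-1}})\mathbf 1_{\{S_i<\tau\}}$$

lies in $[0,B]$. On $\{S_r=\tau\}$ it is within $\eta$ of $Z_{\tau-1}=\phi_q(L)$. Applying (11) to each of its $r$ terms, we get

$$|\mathbb E[\phi_q(L)\xi_k]|\le\eta+\frac{B^3}{r\eta^2}+2rB\epsilon_m .$$

Now let $m\to\infty$, then $r\to\infty$, and then $\eta\to0$.

**Claim 5.** *For every $k$ and every $v\in\mathcal H$, we have $\mathbb E[\langle v,x_L-p\rangle\xi_k]\to0$.*

The vectors $v$ with this property form a closed subspace. By Claim 3, applied to $\pm v$, it contains $(\mathrm{Fix}(T)-p)^\perp$. For $q\in\mathrm{Fix}(T)$,

$$2\langle q-p,x_L-p\rangle=\phi_p(L)-\phi_q(L)+\|q-p\|^2 .$$

Since $\mathbb E\xi_k\to0$ by (9), Claim 4 shows that the subspace also contains $\mathrm{Fix}(T)-p$. Hence it is all of $\mathcal H$.

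**Claim 6.** *$x_{n_m}\to p$.*

We have $y_K-\bar u=\sum_k\xi_k(y_k-p)$. By (9) and (M2), for every $k_0$,

$$\limsup_m\sum_{k>k_0}\mathbb E|\xi_k|\le2\sum_{k>k_0}\nu_k .$$

Claim 5 therefore gives $\mathbb E\langle y_K-\bar u,x_L-p\rangle\to0$. Claim 3 with $v=\bar u-p$ gives $\limsup_m\mathbb E\langle\bar u-p,x_L-p\rangle\le0$. By (7), $x_{n_m}\to p$. This contradicts the choice of $\mathcal N$. ∎

Necessity requires a counterexample that adapts itself to the method. A *continuous method* is a sequence of maps $x_n:\mathcal F(\mathcal H)\to\mathcal H$ such that $x_n(f_i)\to x_n(f)$ whenever $\nabla f_i\to\nabla f$ uniformly on bounded sets. The idea of leading the iterates slowly along a weakly null curve on the sphere comes from [6,8].

**Theorem 3.2.** *Let $\mathcal H$ be infinite-dimensional and $u\ne0$. Let $\{x_n\}$ and $\{z_m\}$ be continuous methods such that:*

(i) *$x_n(f)=u$ for all $n$ when $f=0$;*

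(ii) *if $x_n(f)$ converges strongly to a minimizer $p$ of $f$, then $z_m(f)\to p$;*

(iii) *$\limsup_n\langle x_n(f),e\rangle\ge\langle z_m(f),e\rangle$ for every $m$ and every recession direction $e$ of $f$.*

*Then there is $f\in\mathcal F(\mathcal H)$ for which $x_n(f)$ does not converge strongly to a minimizer.*

**Proof.** Choose unit vectors $e_j\rightharpoonup0$ with $e_1=u/\|u\|$ and

$$\langle e_i,e_j\rangle=\exp\big(-(\log i-\log j)^2\big).$$

They are obtained by normalizing the functions $\exp(-2(s-\log j)^2)$ in $L^2(\mathbb R)$ and embedding that space isometrically in $\mathcal H$. Put $c_j=\langle e_j,e_{j+1}\rangle$ and $v_j=e_{j+1}-c_je_j$. Then $\prod_jc_j>0$, $\|v_j\|\le1$, and

$$\langle v_i,e_j\rangle\ge0\qquad(i\le j). \tag{12}$$

Indeed, equality holds for $i=j$, and $\langle e_{i+1},e_j\rangle\ge\langle e_i,e_j\rangle>0$ for $i<j$.

For a sequence $\alpha$ with $0\le\alpha_i\le2^{-i}$, define

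$$f_\alpha(x)=\tfrac12\sum_i\alpha_i\big(\langle v_i,x\rangle^-\big)^2,\qquad\nabla f_\alpha(x)=-\sum_i\alpha_i\langle v_i,x\rangle^-v_i .$$

Then $f_\alpha\in\mathcal F(\mathcal H)$ and $\min f_\alpha=0$. The points $x_n(f_\alpha)$ and $z_m(f_\alpha)$ depend continuously on $\alpha\in\ell^1$. Suppose that $x_n(f_\alpha)$ always converges strongly to a minimizer $p(\alpha)$.

Let $\beta_1=\|u\|/2$ and $\beta_{j+1}=c_j\beta_j$. Write $\alpha^j=(\alpha_1,\dots,\alpha_j,0,\dots)$. We choose positive numbers $\alpha_j$ inductively so that

$$\langle p(\alpha^{j-1}),e_j\rangle>\beta_j. \tag{13}$$

For $j=1$ this is true by (i). Given (13), condition (ii) provides $n_j>n_{j-1}$ (with $n_0=0$) and $m_j$ such that

$$\langle x_{n_j}(f_\alpha),e_j\rangle>\beta_j,\qquad\langle z_{m_j}(f_\alpha),e_j\rangle>\beta_j \tag{14}$$

at $\alpha=\alpha^{j-1}$. By continuity, there is $r_j>0$ such that (14) holds whenever $\|\alpha-\alpha^{j-1}\|_1\le r_j$. Set $\alpha_j=2^{-j}\min\{1,r_1,\dots,r_j\}$.

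By (12), $e_j$ is a recession direction of $f_{\alpha^j}$. Hence (iii) and (14) give $\langle p(\alpha^j),e_j\rangle>\beta_j$. Since $p(\alpha^j)$ is a minimizer and $\alpha_j>0$, we have $\langle v_j,p(\alpha^j)\rangle\ge0$. Therefore $\langle p(\alpha^j),e_{j+1}\rangle>c_j\beta_j$, which is (13) for $j+1$.

The full sequence $\alpha$ satisfies $\|\alpha-\alpha^{j-1}\|_1\le r_j$ for every $j$. So $\langle x_{n_j}(f_\alpha),e_j\rangle>\beta_1\prod_ic_i>0$ for all $j$. Since $e_j\rightharpoonup0$, the sequence $x_n(f_\alpha)$ cannot converge strongly. This is a contradiction. ∎

**Corollary 3.3.** *Let $\mathcal H$ be infinite-dimensional and $u\neq0$. In each of the following cases there is $f\in\mathcal F(\mathcal H)$ for which $\{x_n\}$ does not converge strongly to a minimizer.*

(a) *The sequence is generated by Algorithm 1 with $T=T_f$, and $\lim_m\limsup_nh^m_{nk}=0$ for every $k$. This holds, in particular, if $A$ is explicit and all its columns are summable.*

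(b) *$x_n=u-\sum_kg_{nk}\nabla f(w_k)$ and $w_k=u-\sum_{l<k}b_{kl}\nabla f(w_l)$, where the sums are finite, the real coefficients are prescribed, and $g_{n+1,k}\ge g_{nk}$ for all $n,k$.*

**Proof.** (a) Continuity of $x_n$ and $y_n$ follows by induction from

$$(1-a_{nn})\|x_n'-x_n\|\le\sum_{k<n}a_{nk}\|y_k'-y_k\|+\|T_{f'}x_n-T_fx_n\|,$$

where primes refer to a second function $f'$. Choose a subsequence of $n$ along which $h^m_{nk}\to h^m_k$ for all $k\le m$, and put $z_m=\sum_{k\le m}h^m_ky_k$. The probability vectors $h^m$ tend to zero coordinatewise, so (ii) holds.

If $e$ is a recession direction, then $\langle y_j,e\rangle\ge\langle x_j,e\rangle$. Lemma 2.5 gives $\langle x_n,e\rangle\ge\sum_{k\le m}h^m_{nk}\langle y_k,e\rangle$ for $n>m$, and (iii) follows.

If $A$ is explicit, the chain visits each positive state at most once. Hence $h^m_{nk}\le\sum_{j>m}a_{jk}$ for $n>m$, which proves the last assertion.

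(b) For a recession direction $e$, the sequence $\langle x_n,e\rangle$ is nondecreasing. Take $z_m=x_m$. ∎

Part (b) covers the extragradient, heavy ball and Nesterov methods and their multi-step inertial variants, started at rest with prescribed nonnegative parameters. In each of them, $x_{n+1}-x_n$ is a nonnegative combination of computed negative gradients.

We can now prove the classification.

**Theorem 3.4.** *For a Mann matrix $A$ without repeated steps, the following are equivalent.*

(a) *$A$ satisfies (M1) and (M2).*

(b) *In every Hilbert space, for every $T\in\mathcal D$ and every $u$, Algorithm 1 converges strongly to a fixed point of $T$.*

(c) *The same holds for every firmly nonexpansive $T$ with a fixed point.*

(d) *The same holds in $\ell^2$ for every $T=T_f$ with $f\in\mathcal F(\ell^2)$.*

*In that case the limit is always $P_{\mathrm{Fix}(T)}\big(\sum_k\nu_ky_k\big)$.*

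**Proof.** Theorem 3.1 gives (a)⇒(b) and the formula for the limit. The implications (b)⇒(c)⇒(d) are clear. Assume (d). It applies to functions on $\mathbb R$ or $\mathbb R^2$, viewed as functions of the first coordinates of $\ell^2$.

**Claim 1.** *(M1) holds.*

Take $Tx=x/2$ on $\mathbb R$ and $u=1$. All $y_k$ are positive, and $a_{nk}y_k\le x_n\to0$.

**Claim 2.** *There is $S:\mathbb R\to\mathbb R$, with $S(0)=0$ and all difference quotients in $[\frac13,\frac23]$, such that Algorithm 1 with $T=S$ and $u=1$ produces pairwise distinct positive iterates $s_n$.*

Let $\mathbb K$ be the countable field generated by the entries of $A$, and put $\eta_0=1$. We construct distinct positive numbers $s_n=\sum_{k\le n}a_{nk}\eta_k$ with two properties. First, the $\eta_k$ are linearly independent over $\mathbb K$. Second, all chords between the points $(0,0),(s_1,\eta_1),(s_2,\eta_2),\dots$ have slopes in $(\frac13,\frac23)$.

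Suppose this has been done for indices below $n$. Let $\widetilde S$ interpolate these points piecewise linearly, with slope $\frac12$ outside their range. The equation

$$s=\sum_{k<n}a_{nk}\eta_k+a_{nn}\widetilde S(s)$$

has a unique solution $s$, and $s>0$. If $s=s_j$ for some $j<n$, then

$$\sum_{k<n}a_{nk}\eta_k+a_{nn}\eta_j=\sum_{k\le j}a_{jk}\eta_k .$$

By linear independence, step $n$ would repeat step $j$. So $s$ is a new point.

Choose $\eta_n$ outside the $\mathbb K$-span of $\eta_0,\dots,\eta_{n-1}$ and close to $\widetilde S(s)$. Then $s_n$ is close to $s$, and the finitely many open conditions persist. This completes the induction. Finally, the function $0\mapsto0$, $s_n\mapsto\eta_n-s_n/2$ is $\frac16$-Lipschitz. Extend it to $\mathbb R$ with the same constant and add $s/2$ to obtain $S$.

**Claim 3.** *The limit $h^m_k=\lim_nh^m_{nk}$ exists for all $k\le m$.*

We may assume $m\ge1$. Let $\varphi(s)=\int_0^s(r-S(r))\,dr$. The difference quotients of $\varphi'$ lie in $[\frac13,\frac23]$. Thus $S=T_\varphi$ with $\varphi\in\mathcal F(\mathbb R)$, and (d) gives $s_n\to0$. Since $\varphi$ is convex and $\varphi'$ is $\frac23$-Lipschitz,

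$$\varphi(s)-\varphi(r)-\varphi'(r)(s-r)\ge\tfrac34|\varphi'(s)-\varphi'(r)|^2\ge\tfrac12|\varphi'(s)-\varphi'(r)|^2+\tfrac1{36}|s-r|^2 . \tag{15}$$

Put $s_\infty=0$. There is $d>0$ such that $|s_i-s_j|\ge d$ whenever $1\le i\le m$, $1\le j\le\infty$ and $j\ne i$. With $\varepsilon=d/11$, define points of $\mathbb R^2$ by

$$y_n=(\eta_n,\varepsilon h^m_{nk})\ \ (n\ge0),\qquad x_n=\sum_ja_{nj}y_j\ \ (n\ge1),\qquad x_\infty=y_\infty=(0,\varepsilon).$$

The first coordinate of $x_n$ is $s_n$, and the second lies in $[0,\varepsilon]$. Moreover,

$$g_n:=x_n-y_n=(\varphi'(s_n),\gamma_n),\qquad|\gamma_n|\le\varepsilon,$$

and $\gamma_n=0$ for $n>m$ by (3).

Put $f_n=\varphi(s_n)$ for $1\le n\le\infty$. If $i,j>m$, then (4) follows from (15). For every other pair $i\ne j$, the left side of (4) is at least $d^2/36-3\varepsilon^2>0$. By Lemma 2.3 there is a convex $f$ with $1$-Lipschitz gradient and $\nabla f(x_n)=g_n$. It is minimized at $x_\infty$.

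Hence $\{x_n\}$ is the sequence generated by Algorithm 1 for $T_f$ and $u=y_0$. For $n>m$ its second coordinate is $\varepsilon h^m_{nk}$, which converges by (d).

**Claim 4.** *Either (M2) holds, or $\nu_k=0$ for every $k$.*

By Claim 3, $h^M_j\to\nu_j$ as $M\to\infty$. Letting $n\to\infty$ in (5) gives

$$\sum_{j\le M}h^M_j\,(h^m_{jk}-h^m_k)=0 .$$

The bracket tends to $0$ as $j\to\infty$, and each $h^M$ is a probability vector. We may therefore let $M\to\infty$. With $\theta=\sum_j\nu_j$, the result is

$$\theta\,h^m_k=\nu_k+\sum_{j>m}\nu_jh^m_{jk}.$$

Letting $m\to\infty$ gives $\theta\nu_k=\nu_k$ for all $k$, which proves the claim.

By Claim 3 and Corollary 3.3(a), the second alternative contradicts (d). Hence (M2) holds. ∎

**Remark 3.1.** Matrices with repeated steps reduce to the case just treated. If step $n$ repeats step $j$, then $x_n=x_j$ for every nonexpansive $T$. We may then delete step $n$ and add column $n$ to column $j$. Do this successively. If some step is repeated infinitely often, (c) and (d) fail for $Tx=x/2$. Otherwise each of (c) and (d) holds for $A$ if and only if it holds for the reduced matrix.

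**Corollary 3.5.** *Let $A$ have no repeated steps. Algorithm 1 converges strongly to a fixed point for all nonexpansive mappings with fixed points and all $u$ if and only if (M1) and (M2) hold and $x_n-Tx_n\to0$ for all such data.*

**Proof.** Necessity follows from Theorem 3.4 and the continuity of $T$. Sufficiency is the second case of Theorem 3.1. ∎

Strong convergence also has a cost on the easiest problems.

**Corollary 3.6.** *If an explicit Mann matrix has property (d) of Theorem 3.4, then its iterates for $Tx=x/2$ on $\mathbb R$ and $u=1$ satisfy $\sum_n|x_n|=\infty$. In particular, they do not converge linearly.*

**Proof.** By Corollary 3.3(a), some column $k$ is not summable. Moreover, $x_n\ge a_{nk}y_k$ and $y_k>0$. ∎

These results compare with earlier work as follows.

(i) The theorems in [11–15] concern particular schemes with a visible anchor. Theorem 3.1 allows any amount of memory, and the anchor need only emerge in the limit (3).

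(ii) The counterexamples in [6–10] concern particular algorithms. Theorem 3.4 supplies one for every matrix without repeated steps that violates (M1) or (M2). To our knowledge, the necessity of an anchor for general Mann matrices has not been established before.

(iii) General matrices are studied in [4,5] for weak convergence, and in [21] for residual bounds. Markov chains were used to estimate Krasnosel'skiĭ–Mann residuals in [22]. Here the relevant object is the law with which the chain enters from infinity.

## 4. Applicability to bilevel split problems

Let $T:\mathcal H\to\mathcal H$ belong to $\mathcal D$, and let $F:\mathcal H\to\mathcal H$ be $\eta$-strongly monotone and $\Lambda$-Lipschitz. Consider the bilevel problem

$$\text{find }p\in\mathrm{Fix}(T)\text{ such that }\langle Fp,q-p\rangle\ge0\text{ for all }q\in\mathrm{Fix}(T). \tag{16}$$

For $0<\lambda<2\eta/\Lambda^2$, the mapping $g=I-\lambda F$ is a contraction with some constant $\kappa<1$. The unique solution of (16) is characterized by $p=P_{\mathrm{Fix}(T)}g(p)$.

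**Algorithm 2**

**Initialization:** Choose a Mann matrix $A$, a number $\lambda$ as above, and $x_0\in\mathcal H$.

**Iterative step:** For $n=1,2,\dots$, find $x_n$ with $x_n=a_{n0}\,g(x_{n-1})+\sum_{k=1}^na_{nk}Tx_k$.

**Theorem 4.1.** *If (M1) holds and $\nu_0=1$, then Algorithm 2 converges strongly to the solution of (16) for all such $T$, $F$, $\lambda$ and $x_0$. If $A$ has no repeated steps, these two conditions are also necessary.*

**Proof.** Put $R=\max\{\|x_0-p\|,\|g(p)-p\|/(1-\kappa)\}$. By induction, the points $x_n$, $Tx_n$ and $g(x_n)$ lie within distance $R$ of $p$. With $\rho_n=\|x_n-Tx_n\|^2$, the proof of (6) gives $\mathbb E_n\sum_{t<\tau_0}\rho_{X_t}\le R^2/|\delta|$.

Take $m=0$, so that $L$ is the last positive state. For fixed $N$,

$$\mathbb P_n(L\le N)=1-h^N_{n0}\to0,\qquad\mathbb E_n[\rho_L;\,L>N]\le\frac{R^2}{|\delta|}\sup_{j>N}a_{j0}.$$

Hence $L\to\infty$ and $\rho_L\to0$ in probability as $n\to\infty$. As in Claim 3 of Theorem 3.1, it follows that $\limsup_n\mathbb E_n\langle g(p)-p,x_L-p\rangle\le0$.

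Identity (8) holds with $g(x_{n-1})$ in place of $y_0$. The corresponding bracket is at most

$$\kappa^2\|x_{n-1}-p\|^2+2\langle g(p)-p,x_n-p\rangle .$$

Lemma 2.5 therefore gives

$$\|x_n-p\|^2\le\mathbb E_n\big[\kappa^2\|x_{L-1}-p\|^2+2\langle g(p)-p,x_L-p\rangle\big].$$

So $a=\limsup_n\|x_n-p\|^2$ satisfies $a\le\kappa^2a$, and $a=0$.

For necessity, take $Fx=x-u$ and $\lambda=1$. Algorithm 2 becomes Algorithm 1, and its limit must be $P_{\mathrm{Fix}(T)}u$. Theorem 3.4 gives (M1). Now use the function constructed in Claim 3 of that theorem with $k=0$. There $u=(1,\varepsilon)$, the limit is $(0,\varepsilon h^m_0)$, and $(0,\varepsilon)$ is a fixed point. Since the limit is the fixed point nearest to $u$, we get $h^m_0=1$ for every $m$. ∎

We now encode the constraints of [1] in one mapping of class $\mathcal D$. Assume that $C$ is bounded and that the following constraints have a nonempty common solution set $\Xi$. Each constraint is the fixed point set of a demiclosed demimetric mapping $S:\mathcal H\to\mathcal H$.

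1. *The general system of variational inequalities* with inverse-strongly monotone operators. Take the nonexpansive mapping $G$ of [1, Lemmas 2.7 and 2.10].

2. *A monotone equilibrium problem* whose bifunction vanishes on the diagonal, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. Take its resolvent, which is firmly nonexpansive [23].

3. *Countably many continuous pseudocontractions $Z_k:C\to C$.* Take the nonexpansive mappings $(2I-Z_k)^{-1}P_C$, which have the same fixed points [24].

4. *The split constraint $\mathcal Kx\in\mathrm{Fix}(Z)$,* where $\mathcal K\neq0$ is bounded and linear and $Z$ is demiclosed and $\delta$-demimetric. Take $S=I-\mathcal K^*(I-Z)\mathcal K$. Every $q$ satisfying the constraint obeys
$$\langle x-Sx,x-q\rangle\ge\tfrac{1-\delta}2\|(I-Z)\mathcal Kx\|^2\ge\tfrac{1-\delta}{2\|\mathcal K\|^2}\|x-Sx\|^2 .$$
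The first inequality identifies $\mathrm{Fix}(S)$ and gives demiclosedness. The second shows that $S$ is demimetric.

5. *An asymptotically nonexpansive mapping $Z_0:\mathcal H\to C$,* where $Z_0^n$ is $(1+\theta_n)$-Lipschitz and $\theta_n\to0$. Put $Sx=x$ on $\mathrm{Fix}(Z_0)$. Elsewhere put $Sx=Z_0^nx$, where $n$ is the least positive integer with
$$\|x-Z_0x\|\le(2+\theta_1)\|x-Z_0^nx\|,\qquad(2\theta_n+\theta_n^2)\sup_{c\in C}\|x-c\|^2\le\tfrac12\|x-Z_0^nx\|^2 .$$
Such an $n$ exists. Indeed, $\|x-Z_0x\|\le\|x-Z_0^{n+1}x\|+(1+\theta_1)\|x-Z_0^nx\|$, so the first condition holds for infinitely many $n$, and the second holds for all large $n$ among these. The second condition makes $S$ $\frac12$-demimetric. By the first, $S$ has the same fixed points as $Z_0$ and inherits its demiclosedness [1, Lemma 2.12].

List these mappings as $S_i$, with constants $\delta_i$. Put $R_i=\frac{1-\delta_i}2(I-S_i)$ and $T=I-\sum_i\omega_iR_i$, where $\omega_i>0$ and $\sum_i\omega_i=1$.

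**Corollary 4.2.** *In this setting, if (M1) holds and $\nu_0=1$, Algorithm 2 converges strongly to the unique $p\in\Xi$ with $\langle Fp,q-p\rangle\ge0$ for all $q\in\Xi$.*

**Proof.** For $q\in\Xi$ we have $\langle R_ix,x-q\rangle\ge\|R_ix\|^2$. Hence $\|R_ix\|\le\|x-q\|$, so the series defining $T$ converges. Moreover,

$$\langle x-Tx,x-q\rangle\ge\sum_i\omega_i\|R_ix\|^2\ge\|x-Tx\|^2 .$$

Thus $\mathrm{Fix}(T)=\Xi$, and $T$ is demiclosed and $(-1)$-demimetric. Apply Theorem 4.1. ∎

Corollary 4.2 needs no rate for $\theta_n$, no summability condition on the family $\{Z_k\}$, and no hypothesis $Z_0^nx_n-Z_0^{n+1}x_n\to0$. It does not contain the theorems of [1]: it assumes that $C$ is bounded, uses exact resolvents, and has a variational inequality at the upper level.

## 5. Illustrative examples

In this section we call a matrix *strongly convergent* if it has property (b) of Theorem 3.4.

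**Example 5.1 (Halpern's scheme).** For (2) with $x_1=u$ and $\sigma_n\in[0,1)$, we have

$$h^m_{n0}=1-\prod_{i=m}^{n-1}(1-\sigma_i),\qquad1\le m<n,$$

and the remaining mass lies at $k=m$. So (M1) and (M2) reduce to $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$, as in [12–15].

This example also shows that Corollary 3.6 requires prescribed weights. Let $T\in\mathcal D$, put $r_n=\|x_n-Tx_n\|$, and choose $\sigma_n=r_n/(1+r_1+\dots+r_n)$. The $r_n$ are bounded. If $\sum_nr_n=\infty$, the resulting weights satisfy both conditions and Theorem 3.1 applies. Otherwise $\sum_n\|x_{n+1}-x_n\|<\infty$, and the limit is fixed by demiclosedness. So this adaptive scheme always converges strongly. Yet for $Tx=x/2$ and $u=1$ it satisfies $0<x_{n+1}\le\frac56x_n$.

**Example 5.2 (time-invariant memory).** Let $(\pi_j)_{j\ge1}$ be a probability vector, and let

$$x_n=\sum_{j\ge1}\pi_jy_{n-j},\qquad y_k=u\ \text{ for }k\le0 .$$

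*This scheme is strongly convergent if and only if $\sum_jj\pi_j=\infty$. In that case it converges to $P_{\mathrm{Fix}(T)}u$, and it does so for every nonexpansive $T$ with a fixed point as well.*

Here $a_{nk}=\pi_{n-k}$ for $1\le k<n$ and $a_{n0}=\sum_{j\ge n}\pi_j$, so (M1) holds. If the mean is finite, all columns are summable and Corollary 3.3(a) applies.

Suppose that the mean is infinite. Define $b_0=1$ and $b_n=\sum_{j=1}^n\pi_jb_{n-j}$. The chain started at $n$ visits $k\ge1$ with probability $b_{n-k}$, which tends to $0$ by Lemma 2.6. Hence $\nu_0=1$.

For nonexpansive $T$, the numbers $\Delta_n=\|y_n-y_{n-1}\|$ satisfy $\Delta_n\le\sum_{j<n}\pi_j\Delta_{n-j}$ for $n\ge2$. Thus $\Delta_n\le\Delta_1b_{n-1}\to0$. By dominated convergence, $x_n-Tx_n=\sum_j\pi_j(y_{n-j}-y_n)\to0$, and Theorem 3.1 applies.

**Example 5.3 (Hausdorff matrices).** Let $\mu$ be a probability measure on $(0,1]$, and put

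$$a_{nk}=\binom{n-1}{k}\int t^k(1-t)^{n-1-k}\,d\mu(t),\qquad0\le k<n .$$

*This scheme is strongly convergent if and only if $\int\log(1/t)\,d\mu(t)=\infty$. The limit is then $P_{\mathrm{Fix}(T)}u$.*

Thus the Cesàro, Hölder and Euler matrices all fail, whereas $d\mu=dt/(t\log^2(e/t))$ succeeds.

Condition (M1) holds by dominated convergence. Let $U_1,U_2,\dots$ be independent with law $\mu$. Given $U=(U_s)$ and $X_s\ge1$, the state $X_{s+1}$ has the binomial law $\mathrm{Bin}(X_s-1,U_{s+1})$.

Suppose first that the integral is finite. If $\mu$ is the point mass at $1$, the columns are summable. Otherwise $\bar t=\mathbb EU_1<1$ and $\mathbb E_jX_s\le j\bar t^{\,s}$. By Markov's inequality, the expected number of visits to $(2^i,2^{i+1}]$ is at most $2/(1-\bar t)$. For $j>2^i$,

$$a_{jk}\le2^k\,\mathbb E_j2^{-X_1}\le2^k\int e^{-2^{i-1}t}\,d\mu(t)=:d_i .$$

Since $\sum_{i\ge0}e^{-2^{i-1}t}\le\log_2(1/t)+O(1)$, the series $\sum_id_i$ converges. By Lemma 2.5(ii),

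$$\sup_{n>m}h^m_{nk}\le\frac2{1-\bar t}\sum_{2^{i+1}>m}d_i\to0\qquad(m\to\infty),$$

and Corollary 3.3(a) applies.

Suppose now that the integral is infinite. Let $n\ge M>1$, and put

$$\Pi_s=nU_1\cdots U_s,\qquad S=\min\{s:\Pi_s<M\},\qquad\Sigma=\sum_{s<S}\Pi_s^{-1}.$$

Lemma 2.6, applied to $-\log U_s$, gives $\mathbb E\Sigma=O(1/M)$ uniformly in $n$. It also gives $\mathbb P(\Pi_S\ge1/M)\to0$ as $n\to\infty$. Since $\mathbb E_n[X_s\mid U]\le\Pi_s$, it follows that $\mathbb P_n(X_S\ne0)\le1/M+o(1)$.

Conditionally on $U$, the process $Y_s=X_s/\Pi_s$ starts at $1$. Its increment $Y_{s+1}-Y_s$ has drift at most $1/\Pi_s$ in absolute value, and the martingale part of this increment has variance at most $1/\Pi_{s+1}$. Hence

$$\mathbb E_n\big[\,|Y_{S-1}-1|\ \big|\ U\big]\le\Sigma+\sqrt\Sigma .$$

Since $\Pi_{S-1}\ge M$, we get $\mathbb P_n(X_{S-1}\le M/2)=O(M^{-1/2})$. For $M\ge2m$, this yields $\liminf_nh^m_{n0}\ge1-O(M^{-1/2})$. Letting $M\to\infty$ gives $\nu_0=1$, and Theorem 3.1 applies.

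## 6. Conclusions

We have determined which prescribed nonnegative Mann matrices give strong convergence for all firmly nonexpansive mappings with fixed points in Hilbert space. Once repeated steps are removed, they are exactly the matrices that satisfy (M1) and (M2). Each of them selects the fixed point nearest to an average whose weights depend only on the matrix. Within this class, an upper level of the kind used in [1] is therefore unavoidable.

Two problems are left open. The first is to express the asymptotic regularity in Corollary 3.5 through the entries of a general matrix. The second is to extend the classification to weights of both signs, where Corollary 3.3(b) gives only a necessary condition.

## References

[1] Ceng LC, Ghosh D, Rehman H, Tan B. Extragradient methods for solving bilevel split equilibrium problems with constraints. Optimization. 2025. doi:10.1080/02331934.2025.2532654.

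[2] Mann WR. Mean value methods in iteration. Proc Amer Math Soc. 1953;4:506–510.

[3] Reich S. Weak convergence theorems for nonexpansive mappings in Banach spaces. J Math Anal Appl. 1979;67:274–276.

[4] Combettes PL, Pennanen T. Generalized Mann iterates for constructing fixed points in Hilbert spaces. J Math Anal Appl. 2002;275:521–536.

[5] Combettes PL, Glaudin LE. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J Optim. 2017;27:2356–2380.

[6] Genel A, Lindenstrauss J. An example concerning fixed points. Israel J Math. 1975;22:81–86.

[7] Güler O. On the convergence of the proximal point algorithm for convex minimization. SIAM J Control Optim. 1991;29:403–419.

[8] Hundal HS. An alternating projection that does not converge in norm. Nonlinear Anal. 2004;57:35–61.

[9] Bauschke HH, Matoušková E, Reich S. Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. 2004;56:715–738.

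[10] Bauschke HH, Tung TT. Cesàro means of firmly nonexpansive iterates need not converge strongly. 2026. arXiv:2605.25491.

[11] Browder FE. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch Rational Mech Anal. 1967;24:82–90.

[12] Halpern B. Fixed points of nonexpanding maps. Bull Amer Math Soc. 1967;73:957–961.

[13] Chidume CE, Chidume CO. Iterative approximation of fixed points of nonexpansive mappings. J Math Anal Appl. 2006;318:288–295.

[14] Suzuki T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc Amer Math Soc. 2007;135:99–106.

[15] Maingé PE. The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput Math Appl. 2010;59:74–79.

[16] Moudafi A. Viscosity approximation methods for fixed-points problems. J Math Anal Appl. 2000;241:46–55.

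[17] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Cham: Springer; 2017.

[18] Azagra D, Mudarra C. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J Math Anal Appl. 2017;446:1167–1182.

[19] Taylor AB, Hendrickx JM, Glineur F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math Program. 2017;161:307–345.

[20] Feller W. An introduction to probability theory and its applications. Vol. II. 2nd ed. New York: Wiley; 1971.

[21] Contreras JP, Cominetti R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math Program. 2023;199:343–374.

[22] Cominetti R, Soto JA, Vaisman J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J Math. 2014;199:757–772.

[23] Combettes PL, Hirstoaga SA. Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal. 2005;6:117–136.

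[24] Martin RH. Differential equations on closed subsets of a Banach space. Trans Amer Math Soc. 1973;179:399–414.
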